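# BREAK-EVEN OBSERVATIONS FOR DIRICHLET BANDITS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

One of two arms is observed at each of $n$ stages, the aim being to maximize the expected total. One arm is known and the other has a Dirichlet process prior. Clayton and Berry showed that the unknown arm, if optimal at first, remains optimal after any observation exceeding a break-even level. They bounded this level by the break-even value of a degenerate Dirichlet process. Both results are derived here, in full generality, from one comparison inequality for coupled priors. The proof also shows exactly when the bound is attained.

*AMS subject classifications.* Primary 62L05; secondary 62L15.
*Key words and phrases.* Dirichlet bandits, coupling, optimal stopping, stay-with-a-winner rule.

## 1. Introduction.

In a one-armed bandit problem an experimenter chooses $n$ times between an unknown arm and a known one, and receives the sum of the observations. Arm 2 always yields $\lambda$. Given $P$, the observations from arm 1 are independent with law $P$, and $P$ is a Dirichlet process with parameter $\alpha=MF$. Here $M$ is the prior weight, and the prior mean $F$ is a probability distribution on $\mathbb R$ with finite mean $\mu$.

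Only one fact about this prior is needed (Ferguson, 1973). An observation $X$ from arm 1 has distribution $F$, and given $X=x$ the posterior is Dirichlet with parameter $\alpha+\delta_x$. The posterior thus has weight $M+1$ and mean $(MF+\delta_x)/(M+1)$. The degenerate parameter $0\cdot F$ is allowed throughout. Under it $X$ has distribution $F$ and all later observations equal $X$, so that $0\cdot F+\delta_x=\delta_x$.

The maximal expected payoff $W_n$ is given by dynamic programming: $W_0=0$ and $W_n=W_n^1\vee W_n^2$, where

$$W_n^1(\alpha,\lambda)=\mu+E\,W_{n-1}(\alpha+\delta_X,\lambda),\qquad W_n^2(\alpha,\lambda)=\lambda+W_{n-1}(\alpha,\lambda). \tag{1.1}$$

Arm $i$ is optimal when $W_n^i=W_n$. The *break-even value* $\Lambda_n(\alpha)$ is the number such that arm 1 is optimal if and only if $\lambda\le\Lambda_n(\alpha)$. It goes back to Bradt, Johnson and Karlin (1956) and Berry and Fristedt (1979).

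The main result of Clayton and Berry (1985, Theorems 3.1 and 4.1) has two parts. For every $\alpha=MF$ and $n\ge2$ there is a unique *break-even observation* $b_n(\alpha)$ such that

$$\begin{aligned}\Lambda_{n-1}(\alpha+\delta_x)&\ge\Lambda_n(\alpha)\quad\text{for }x\ge b_n(\alpha),\\ \Lambda_{n-1}(\alpha+\delta_x)&\le\Lambda_n(\alpha)\quad\text{for }x\le b_n(\alpha),\end{aligned} \tag{1.2}$$

and it satisfies

$$b_n(\alpha)\le\Lambda_n(0\cdot F). \tag{1.3}$$

Their proof passes through nine auxiliary statements. Monotonicity, continuity and a Lipschitz bound for $W_n$ are proved by three separate inductions. Further arguments give monotonicity, continuity and limits at infinity for $\Lambda_n(\alpha+\delta_x)$, and an inequality between the horizons $n$ and $n-1$.

Chattopadhyay (1994) obtained break-even observations for two unknown arms with discounting, and Peluso, Mira and Muliere (2017) did so for beta-Stacy priors. Yu (2011b) proved the analogue of (1.2) for exponential families, using the continuity argument of Clayton and Berry. Yu (2011a) proved their conjecture that $b_n(\alpha)\ge\Lambda_n(\alpha)$. I know of no earlier proof of (1.3) other than the original.

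The proof below rests on one observation. If two priors of equal weight are updated by coupled observations, the expected gap between their means does not change. This gives a two-sided estimate, Lemma 2.1, which replaces all three inductions. The routine reduction to a stopping problem, which Clayton and Berry quote, is also proved in Section 2. Both $\Lambda_n$ and $b_n$ are then zeros of a single function with controlled slopes, so (1.2) follows in Section 3 with no study of the regularity of $\Lambda_n$. In Section 4, (1.3) is obtained by comparing the two equations that define these zeros.

The tools are familiar. Müller (1997) and Hinderer (2005) compare value functions of Markov decision processes by means of stochastic orders and probability metrics. Nguyen (2016) compares Dirichlet processes through couplings of their base measures. The two estimates used in Section 4 are already present in the proof of Lemma 4.2 of Clayton and Berry. The contribution here is the shorter route to these estimates and from them to the theorem.

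## 2. Properties of the expected payoff.

Write $a^+=a\vee0$. Let $V_0=0$ and

$$V_n(\alpha,\lambda)=\mu-\lambda+E\left[V_{n-1}(\alpha+\delta_X,\lambda)^+\right],\qquad n\ge1. \tag{2.1}$$

Proposition 2.1 will identify $V_n$ as the gain from starting with arm 1 instead of using arm 2 throughout.

**LEMMA 2.1.** *Let $(X,X')$ have marginal distributions $F$ and $F'$ with finite means, and suppose that the gap $Z=(X-\lambda)-(X'-\lambda')$ is nonnegative. Put $d=EZ$. Then for all $M\ge0$ and $n\ge1$,*

$$d\le V_n(MF,\lambda)-V_n(MF',\lambda')\le nd.$$

PROOF. For $n=1$ the difference equals $d$. Let $n\ge2$ and assume the lemma for $n-1$.

Fix a value $(x,x')$ of $(X,X')$, with gap $z\ge0$. Mix the law of $(X,X')$ with the point mass at $(x,x')$ in the ratio $M:1$. The marginals of this mixture are the posterior means $(MF+\delta_x)/(M+1)$ and $(MF'+\delta_{x'})/(M+1)$. Its gap is nonnegative and has mean $(Md+z)/(M+1)$. Since $0\le s^+-t^+\le s-t$ whenever $s\ge t$, the induction hypothesis gives

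$$0\le V_{n-1}(MF+\delta_x,\lambda)^+-V_{n-1}(MF'+\delta_{x'},\lambda')^+\le(n-1)\,\frac{Md+z}{M+1}.$$

Average over the law of $(X,X')$. The right side becomes $(n-1)d$. Adding $d$ throughout and using (2.1) gives the result. □

**COROLLARY 2.1.** *For $n\ge1$ and $h\ge0$,*

$$h\le V_n(\alpha,\lambda)-V_n(\alpha,\lambda+h)\le nh, \tag{2.2}$$

$$\frac{h}{M+1}\le V_n(\alpha+\delta_{x+h},\lambda)-V_n(\alpha+\delta_x,\lambda)\le\frac{nh}{M+1}. \tag{2.3}$$

PROOF. For (2.2), take $X'=X$ and $\lambda'=\lambda+h$. For (2.3), take weight $M+1$ and $\lambda'=\lambda$, and mix the law of $(X,X)$ with the point mass at $(x+h,x)$ in the ratio $M:1$. □

REMARK. The same induction shows that (2.1) is well defined. Once $V_{n-1}$ is defined, it satisfies (2.3). The integrand in (2.1) is then a Lipschitz function of $X$, hence measurable and integrable.

By (2.2), $\lambda\mapsto V_n(\alpha,\lambda)$ is a continuous decreasing bijection of $\mathbb R$, so it has exactly one zero.

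**PROPOSITION 2.1.** *For $n\ge1$, $W_n^1=n\lambda+V_n$ and $W_n=n\lambda+V_n^+$. Consequently $\Lambda_n(\alpha)$ exists and is the zero of $V_n(\alpha,\cdot)$, so that*

$$\operatorname{sign}V_n(\alpha,\lambda)=\operatorname{sign}\left(\Lambda_n(\alpha)-\lambda\right). \tag{2.4}$$

PROOF. Since $V_1^+\ge V_0^+$ and the recursion (2.1) preserves order, $V_n^+\ge V_{n-1}^+$ for every $n$. Suppose that $W_{n-1}=(n-1)\lambda+V_{n-1}^+$, as is true for $n=1$. Then (1.1) gives $W_n^1=n\lambda+V_n$ and $W_n^2=n\lambda+V_{n-1}^+$, and their maximum is $n\lambda+V_n^+$. This proves both formulas by induction. It follows that arm 1 is optimal if and only if $V_n\ge0$. □

## 3. Existence of break-even observations.

The next result contains Theorems 3.1 and 3.2 of Clayton and Berry (1985).

**THEOREM 3.1.** *For every $\alpha$, $\lambda$ and $n\ge2$ there is exactly one number $c_n(\alpha,\lambda)$ such that*

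$$\operatorname{sign}\left(\Lambda_{n-1}(\alpha+\delta_x)-\lambda\right)=\operatorname{sign}\left(x-c_n(\alpha,\lambda)\right),\qquad x\in\mathbb R.$$

*In particular, $b_n(\alpha)=c_n(\alpha,\Lambda_n(\alpha))$ is the unique number satisfying (1.2).*

PROOF. By (2.3), $x\mapsto V_{n-1}(\alpha+\delta_x,\lambda)$ is a continuous increasing bijection of $\mathbb R$. By (2.4), its zero is the required number. Any $b$ satisfying (1.2) has $\Lambda_{n-1}(\alpha+\delta_b)=\Lambda_n(\alpha)$, and therefore equals $c_n(\alpha,\Lambda_n(\alpha))$. □

## 4. The upper bound for $b_n(\alpha)$.

Under the parameter $\delta_x$, arm 1 always yields $x$, so $V_{n-1}(\delta_x,\lambda)^+=(n-1)(x-\lambda)^+$. Hence (2.1) gives

$$V_n(0\cdot F,\lambda)=\mu-\lambda+(n-1)E(X-\lambda)^+. \tag{4.1}$$

**THEOREM 4.1.** *If $\alpha=MF$ with $M\ge0$, and $n\ge2$, then $b_n(\alpha)\le\Lambda_n(0\cdot F)$.*

PROOF. Put $\lambda=\Lambda_n(\alpha)$, $b=b_n(\alpha)$ and $v(x)=V_{n-1}(\alpha+\delta_x,\lambda)$. Thus $V_n(\alpha,\lambda)=0$ and $v(b)=0$. Then

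$$\frac{b-\mu}{M+1}\;\le\;\lambda-\mu\;=\;E\left[v(X)^+\right]\;\le\;\frac{(n-1)E(X-b)^+}{M+1}. \tag{4.2}$$

The first inequality holds because $0=v(b)\ge(M\mu+b)/(M+1)-\lambda$, by (2.1). The equality is the equation $V_n(\alpha,\lambda)=0$. The last inequality follows from (2.3) and $v(b)=0$.

Cancel $M+1$ from the two ends of (4.2). By (4.1), what remains is $V_n(0\cdot F,b)\ge0$. By (2.4), this means $b\le\Lambda_n(0\cdot F)$. □

This completes the proof of (1.2) and (1.3). The stay-with-a-winner rule follows. If arm 1 is optimal initially and yields $x\ge\Lambda_n(0\cdot F)$, then $\Lambda_{n-1}(\alpha+\delta_x)\ge\Lambda_n(\alpha)\ge\lambda$, so arm 1 is optimal again.

Clayton and Berry noted that their bound is attained when $n=2$ or $M=0$. Display (4.2) shows that there are no other nontrivial cases.

**COROLLARY 4.1.** *Equality holds in Theorem 4.1 if and only if $n=2$, or $M=0$, or $F$ is a point mass.*

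PROOF. Keep the notation of the last proof. If $n=2$, both inequalities in (4.2) are equalities. If $M=0$, then $v(\lambda)=0$, so $b=\lambda=\Lambda_n(0\cdot F)$. If $F$ is a point mass, both sides of the bound equal $\mu$.

In the remaining case it suffices to show that the first inequality in (4.2) is strict. Suppose not, and let $Y$ have distribution $(MF+\delta_b)/(M+1)$. Then $Y$ is nondegenerate and $EY=\lambda$. Since $n\ge3$, we have $V_{n-2}\ge V_1$, and (2.1) gives the contradiction

$$0=v(b)\ge E\left[V_1(\alpha+\delta_b+\delta_Y,\lambda)^+\right]=\frac{E(Y-\lambda)^+}{M+2}>0.\qquad\square$$

EXAMPLE 4.1. If $F$ is uniform on $[0,1]$, the zero of (4.1) lies in $(0,1)$ and solves $\lambda^2=n(1-\lambda)^2$. Hence $b_n(MF)\le\sqrt n/(1+\sqrt n)$, with strict inequality when $M>0$ and $n\ge3$. For $n=2,3,4$ the bound is $0.586$, $0.634$, $0.667$, in agreement with Table 4.1 of Clayton and Berry (1985). □
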